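# Exact Sampling of the Population Mean-field Optimum from Finite-sum Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic fictitious play (EFP) minimizes an entropy-regularized empirical risk over distributions of neurons, whereas the object of interest is the minimizer of the population risk. We show that the gap between the two can be removed completely. For convex analytic losses and regularization strength $\lambda$, a learner that reads $O(\lambda^{-3})$ examples on average outputs a neuron whose law is *exactly* the population minimizer. The bound involves no dimension, capacity measure or log-Sobolev constant. For a fixed sample size, we show that total variation error $\varepsilon$ requires $\min\{\lambda^{-2}\varepsilon^{-2},\lambda^{-3}\}$ examples up to logarithms, and $\Theta(\lambda^{-3}\log(1/\varepsilon))$ examples once $\varepsilon$ is below a power of $\lambda$. The learner is a jackknife of growing order over finite-sum solutions. At any positive accuracy, it can be implemented by EFP with polynomially many Gibbs samples.

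## 1 Introduction

We study the entropy-regularized risk of a mean-field model,

$$
\mathcal L_P(\mu)=\mathbb E_{z\sim P}\big[\ell_z(\mathbb E_{\theta\sim\mu}[h_z(\theta)])\big]+\lambda\,\mathrm{KL}(\mu\|\nu). \tag{1}
$$

Here $P$ is the data distribution, $h_z(\theta)$ is the output of neuron $\theta$ on example $z$, $\ell_z$ is a convex loss, and $\nu$ is a prior. We denote the minimizer by $\mu_P$. For a Gaussian prior, it is the limit of noisy gradient descent on a two-layer network with infinite width and infinite data (Mei et al., 2018; Hu et al., 2021).

In practice $P$ is replaced by the empirical distribution of $n$ examples, which turns (1) into a finite-sum problem. That problem can be solved by mean-field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022) or by entropic fictitious play (Chen et al., 2023). Nitanda et al. (2023) gave a primal-dual analysis and a memory-efficient implementation of EFP for finite sums, and left generalization as future work.

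The available generalization bounds decay polynomially in $n$. Examples are the $O(1/n)$ bounds of Aminian et al. (2023) and the stability argument of Bousquet and Elisseeff (2002), which places the empirical minimizer within total variation $1/(\lambda\sqrt n)$ of $\mu_P$. Suzuki et al. (2023) obtain faster rates for the classification error under margin conditions. For estimating $\mu_P$ itself, a polynomial rate is unavoidable, since the task includes estimating the bias of a coin.

However, the implementation of Nitanda et al. (2023) uses the optimized measure only by *sampling neurons* from it. This suggests a different question:

> How many examples are needed to output a neuron whose law, over the randomness of both the data and the learner, is $\mu_P$?

We show that finitely many examples suffice for an exact answer, and we determine how many are needed at every accuracy, up to logarithms.

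Earlier exact results concern linear objectives or finite alphabets. Bernoulli factories turn a coin of unknown bias $p$ into a coin of bias $f(p)$, with exponential tails when $f$ is analytic (Keane and O'Brien, 1994; Nacu and Peres, 2005). Dughmi et al. (2017) sample exactly from a Gibbs distribution on finitely many arms with unknown mean rewards, at a cost polynomial in the number of arms. Chen et al. (2026) and Ou and Wang (2026) study sampling from a linear potential given stochastic gradients. For nonlinear mean-field objectives, bias has been studied with the data held fixed and the number $m$ of particles growing (Kook et al., 2024), and Sharrock et al. (2026) recently reduced it from $O(m^{-1})$ to $O(m^{-2})$.

Our estimator is the classical higher-order jackknife (Quenouille, 1956; Schucany et al., 1971). Jiao and Han (2020) and Koltchinskii (2022) give modern analyses of higher-order bias correction. We show that its order can grow linearly in $n$, on an arbitrary data space, while its value remains a probability density. The last step to exactness is the reverse-martingale construction of Nacu and Peres (2005) and Łatuszyński et al. (2011).

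### 1.1 Our Contributions

- We give a learner whose output has law exactly $\mu_P$, for every $P$, using $O(\lambda^{-3})$ examples in expectation (Theorem 3). The neurons need only be bounded.
- With a fixed sample of size $n\gtrsim\lambda^{-3}$, we obtain relative density error $e^{-c\lambda^3n}$ (Theorem 2). EFP implements this learner to accuracy $\varepsilon$ with $\mathrm{poly}(1/(\lambda\varepsilon))$ Gibbs samples (Theorem 1).
- We prove matching lower bounds (Theorem 4 and Corollary 1). They reveal a transition at $n\approx\lambda^{-3}$. Below it, empirical risk minimization is optimal up to logarithms. Above it, the optimal error decays exponentially, with exponent of order $\lambda^3$.

### 1.2 Notations

Throughout, $0<\lambda\le1$ and $\beta=1/\lambda$. Densities are taken with respect to $\nu$, and we write $\mu(f)=\int f\,\mathrm d\mu$. The norm $\|\cdot\|_1$ is that of $L^1(\nu)$ for functions and of $\ell^1$ for vectors. The distance $\mathrm{TV}$ is half the $L^1$ distance. Positive constants $c,C$ depend only on the number $a$ in Assumption 1 and may change between occurrences.

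## 2 Preliminaries

### 2.1 Problem Setup

Let $(\Theta,\nu)$ be a probability space and $\mathcal Z$ a measurable space. The maps $h$ and $\ell$ are jointly measurable, and we normalize $\ell_z(0)=0$.

**Assumption 1.** There is $a\in(0,1]$ such that, for every $z\in\mathcal Z$:

1. $|h_z|\le1$;
2. $\ell_z$ is convex on $(-1-a,1+a)$;
3. $\ell_z'$ extends holomorphically to $\{w\in\mathbb C:\operatorname{dist}(w,[-1,1])<a\}$, with $|\ell_z'|\le1$ there.

A bound other than $1$ on $\ell'_z$ amounts to rescaling $\lambda$.

**Definition 1 (Proximal Gibbs distribution).** Given $P$ and $\mu$, set

$$
V(\theta)=\mathbb E_{z\sim P}\big[\ell_z'(\mu(h_z))\,h_z(\theta)\big].
$$

The distribution $\hat\mu$ has density $e^{-\beta V}/\nu(e^{-\beta V})$.

**Proposition 1** (cf. Hu et al., 2021; Nitanda et al., 2022; Chizat, 2022). *The functional $\mathcal L_P$ has a unique minimizer $\mu_P$, which is the unique solution of $\mu=\hat\mu$. Moreover,*

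$$
\mathcal L_P(\mu)-\mathcal L_P(\mu_P)\ge\lambda\,\mathrm{KL}(\mu\|\mu_P)\qquad\text{for all }\mu .
$$

We write $p_P$ for the density of $\mu_P$, defined at every $\theta$ by the Gibbs formula. For a sample $S=(z_1,\dots,z_m)$, we write $\mu_S$ and $p_S$ for the solution under the empirical distribution of $S$. The symbol $S_m$ denotes $m$ i.i.d. examples from $P$.

**Definition 2 (Sample complexity).** A *learner* is a randomized map from examples to $\Theta$. It may depend on $(\nu,h,\ell,\lambda)$ but not on $P$. Its *error* is

$$
\sup_P\ \mathrm{TV}(\mathrm{Law}(\theta),\mu_P),
$$

where $\theta$ is its output on i.i.d. examples from $P$. Let $n_*(\lambda,\varepsilon)$ be the least $n$ such that every problem satisfying Assumption 1 has a learner with $n$ examples and error at most $\varepsilon$.

The baseline is to draw $\theta\sim\mu_{S_n}$.

**Lemma 1.** $\ \mathbb E\,\mathrm{TV}(\mu_{S_n},\mu_P)\le 1/(\lambda\sqrt n)$.

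Proposition 1 and Lemma 1 are standard. Appendix A proves them in the present generality.

### 2.2 Example Applications

**Example 1 (Mean-field networks).** Let $z=(x,y)$ with $|y|\le1$, and let $h_z(\theta)=h(\theta,x)\in[-1,1]$. Up to additive constants, the logistic loss $\log(1+e^{-yt})$ and the squared loss $(t-y)^2/6$ satisfy Assumption 1 with $a=1$. No regularity in $\theta$ is required, so $h$ may be a single neuron, a decision tree or a deep network.

**Example 2 (Mixture models).** Suppose the component densities lie between two positive constants. After an affine change of $h$ and a rescaling, the negative log-likelihood is $-a\log(t+1+2a)$ for some $a\in(0,1]$, which satisfies Assumption 1.

## 3 Jackknifed Entropic Fictitious Play

### 3.1 The Ideal Learners

Let $S$ have size $m$. For $1\le l\le m$, let $F_S(l)$ be the average of $p_{S'}$ over all $\binom ml$ subsamples $S'$ of size $l$. We regard $F_S(l)$ as a function of $s=1/l$ and extrapolate it to $s=0$, which corresponds to infinite data. The polynomial of degree at most $K$ through the nodes $l=m,\dots,m-K$ takes at zero the value

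$$
J_K(S)=\sum_{j=0}^K\frac{(-1)^j(m-j)^K}{j!\,(K-j)!}\,F_S(m-j). \tag{2}
$$

The weights sum to one, so $\nu(J_K(S))=1$. They are very large and alternate in sign. Nevertheless, Section 4 specifies an even integer $n_0=\Theta(\lambda^{-3})$ such that $J_K(S)$ is positive whenever $K\le4m/n_0$. Put

$$
q_m(S)=J_{\lfloor m/n_0\rfloor}(S),\qquad 
\bar q_{m-1}(S)=\frac1m\sum_{i=1}^m q_{m-1}(S\setminus i).
$$

> **Algorithm 1 (Fixed sample size).**
> 1. Read a sample $S$ of size $n\ge n_0$.
> 2. Return a draw from the density $q_n(S)$.

The exact learner randomizes the sample size. Define

$$
\delta_m=2\Big(\frac4{n_0}+\mathbf 1\{n_0\text{ divides }m\}\Big)100^{-\lceil m/n_0\rceil},\qquad 
c_m=\prod_{l>m}(1+\delta_l)^{-1}.
$$

> **Algorithm 2 (Exact).**
> 1. Draw an integer $N\ge n_0$ with $\Pr(N\le m)=c_m$ for all $m\ge n_0$.
> 2. Read a sample $S$ of size $N$.
> 3. If $N=n_0$, return a draw from $q_N(S)$. Otherwise, return a draw from
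> $$q_N(S)+\delta_N^{-1}\big(q_N(S)-\bar q_{N-1}(S)\big).$$

### 3.2 Implementation by Finite-sum EFP

As in Nitanda et al. (2023), the computational primitive is sampling from a finite-sum Gibbs distribution. A *Gibbs call* takes examples $z_1,\dots,z_l$ and a vector $g\in[-1,1]^l$. It returns an independent draw from the density proportional to $\exp(-\frac\beta l\sum_ig_ih_{z_i})$.

The weights in (2) are too large for Monte Carlo evaluation. We therefore use widely spaced nodes, which give almost the same extrapolation.

> **Algorithm 3 (Implementation).**
> 1. Set $K=\lceil\log_9(1/\varepsilon)\rceil$ and read a sample $S$ of size $n=Kn_0$.
> 2. For $j=0,\dots,K$, draw $R$ random subsamples of size $l_j=n-jn_0/2$. Solve each by EFP, and let $\tilde F_j$ be the average of the resulting densities.
> 3. Set $\tilde q=\sum_j\omega_j\tilde F_j$, where $\omega_j=(-1)^j(2K-j)^K/(j!(K-j)!)$.
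> 4. Solve $S$ by EFP to obtain a density estimate $\tilde p$. Propose from its Gibbs distribution, and accept with probability $\min\{1,\tilde q_+/(2\tilde p)\}$.

**Theorem 1.** *Under Assumption 1, for $\varepsilon\le1/2$ and suitable inner accuracies, Algorithm 3 has error $O(\varepsilon)$. It reads $O(\lambda^{-3}\log(1/\varepsilon))$ examples. Its number of Gibbs calls, function evaluations and arithmetic operations is polynomial in $1/(\lambda\varepsilon)$.*

The proof is in Appendix C.

## 4 Convergence to the Population Optimum

### 4.1 Analytic Dependence on the Data

Fix a sample $S$ of size $m$. We perturb its weights from $1/m$ to $1/m+\xi_i$, allowing $\xi$ to be complex.

**Proposition 2.** *There is $c_0\in(0,1]$, depending only on $a$, such that the following holds with $\rho=c_0\lambda^{3/2}$. For every $S$ there is a holomorphic map $\xi\mapsto w_\xi$, from $\{\xi\in\mathbb C^m:\|\xi\|_1<\rho\}$ to the bounded measurable functions on $\Theta$, with*

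$$
w_0=0,\qquad \sup_\theta|w_\xi(\theta)|\le1,\qquad \|w_\xi\|_{L^2(\mu_S)}\le\sqrt\lambda .
$$

*Whenever the weights $1/m+\xi_i$ form a probability vector, the minimizer for these weights has density $p_S(1+w_\xi)$.*

The proof is in Appendix B. The radius $\rho$ is the same for every sample, so we never need $S$ to be close to $P$. This is why no capacity assumption appears.

### 4.2 The Jackknife of Growing Order

Formula (2) makes sense for any function $f$ of subsamples in place of $S'\mapsto p_{S'}$. Let $\Delta_K=J_K-J_{K-1}$ and $s_l=1/l$. Subtracting the weights in (2), and using Newton's interpolation formula, gives the two expressions

$$
\Delta_K(S)=(m-K)\sum_{j=0}^K\frac{(-1)^j(m-j)^{K-1}}{j!\,(K-j)!}F_S(m-j)
=F_S[s_m,\dots,s_{m-K}]\prod_{i=0}^{K-1}(-s_{m-i}). \tag{3}
$$

The bracket denotes the divided difference in the variable $s$. For a subsample $S'$, let $\xi_{S'}\in\mathbb R^m$ be its empirical weight vector minus that of $S$.

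**Lemma 2.** *Let $0<\rho\le1$. Let $\varphi$ be a holomorphic map from $\{\|\xi\|_1<\rho\}$ to a Banach space, with $\|\varphi\|\le M$. Suppose $f(S')=f(S)+\varphi(\xi_{S'})$ whenever $\|\xi_{S'}\|_1<\rho$. Then, for $1\le K\le\rho m/4$, the increment (3) of $f$ satisfies*

$$
\|\Delta_K(S)\|\le M\Big(\frac{C_1K}{\rho^2m}\Big)^K,\qquad C_1=12000 .
$$

*Proof.* Expand $\varphi=\sum_{k\ge1}\varphi_k$ into homogeneous polynomials. Cauchy's estimate gives $\|\varphi_k(\xi)\|\le M(\|\xi\|_1/\rho)^k$. By polarization, the associated symmetric $k$-linear form has norm at most $M(e/\rho)^k$. The increment (3) is linear in $f$ and vanishes on constants, so we may treat high and low degrees separately.

*Degrees $k\ge2K$.* Deleting $j\le K$ examples gives $\|\xi_{S'}\|_1=2j/m\le\rho/2$. Hence these terms have total norm at most $2M(2K/(\rho m))^{2K}$. The absolute values of the weights in (3) sum to at most $(2m)^K/K!\le(2em/K)^K$. The contribution is therefore at most

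$$
2M\Big(\frac{8eK}{\rho^2m}\Big)^K .
$$

*Degrees $k<2K$.* Let $X_i$ be the $i$-th basis vector minus the uniform weight vector. Then $\|X_i\|_1\le2$, and $\xi_{S'}=l^{-1}\sum_{i\in S'}X_i$ when $|S'|=l$. Expand $\varphi_k(\xi_{S'})$ multilinearly, and group the index tuples by their pattern of equalities, which is a partition $\pi$ of $\{1,\dots,k\}$. By symmetry, the average over subsamples of size $l$ equals $g_k(1/l)$, where

$$
g_k(s)=\sum_\pi a_\pi\,s^{k-|\pi|}\prod_{i=0}^{|\pi|-1}(1-is).
$$

Here $|\pi|$ is the number of blocks, and $a_\pi$ is the average of the multilinear form over all tuples from $S$ with pattern $\pi$. In particular, $a_\pi$ does not depend on $l$, and $\|a_\pi\|\le M(2e/\rho)^k$.

At most $\binom kj k^{k-j}$ partitions have $j$ blocks. For complex $|s|\le1/K$ we have $k|s|\le2$, so

$$
\|g_k(s)\|\le M(2e/\rho)^k\sum_j\binom kj2^{k-j}3^j\le M(10e/\rho)^k .
$$

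Thus $g=\sum_{k<2K}g_k$ is bounded by $M(10e/\rho)^{2K}$ on this disc. The nodes $s_m,\dots,s_{m-K}$ lie in $[0,1/(2K)]$. Cauchy's formula on the circle $|s|=1/K$ therefore bounds the divided difference of $g$ by $2(2K)^K\sup\|g\|$. The product in (3) has modulus at most $(2/m)^K$. The contribution is at most

$$
2M\Big(\frac{400e^2K}{\rho^2m}\Big)^K .
$$

Adding the two contributions and using $1600e^2<C_1$ proves the lemma. ∎

We now fix $n_0$ to be the least even integer with $n_0\ge400C_1/\rho^2$, where $\rho$ is as in Proposition 2. Apply Lemma 2 to $\varphi(\xi)=p_Sw_\xi$, first at a fixed $\theta$ and then in $L^1(\nu)$. For $1\le K\le4m/n_0$ this gives

$$
|\Delta_K(S)|\le\Big(\frac{n_0K}{400m}\Big)^Kp_S\le100^{-K}p_S,\qquad
\|\Delta_K(S)\|_1\le\sqrt\lambda\,\Big(\frac{n_0K}{400m}\Big)^K . \tag{4}
$$

Since $J_0(S)=p_S$, summing the first bound yields

$$
|J_K(S)-p_S|\le p_S/99\qquad(K\le4m/n_0). \tag{5}
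$$

So $J_K(S)$ is a probability density for every sample.

We also need to compare consecutive sample sizes. Let $\Pi^{(m)}$ be the polynomial of degree at most $K$ that interpolates $F_S$ at $l=m,\dots,m-K$. Writing the interpolant at $l=m,\dots,m-K-1$ in Newton form in two ways gives

$$
\Pi^{(m)}(s)-\Pi^{(m-1)}(s)=F_S[s_m,\dots,s_{m-K-1}]\,(s_m-s_{m-K-1})\prod_{i=1}^K(s-s_{m-i}). \tag{6}
$$

For $l<m$, the average of $F_{S\setminus i}(l)$ over $i$ is $F_S(l)$. Setting $s=0$ in (6) and comparing with (3), we obtain

$$
J_K(S)-\frac1m\sum_{i=1}^mJ_K(S\setminus i)=\frac{K+1}{m-K-1}\,\Delta_{K+1}(S). \tag{7}
$$

### 4.3 Exponential Convergence and Exact Sampling

**Theorem 2.** *Suppose Assumption 1 holds and $n\ge n_0$. For every $P$, the output density $\mathbb E\,q_n(S_n)$ of Algorithm 1 satisfies*

$$
\tfrac12\big\|\mathbb E\,q_n(S_n)-p_P\big\|_1\le\sqrt\lambda\,100^{-n/n_0},\qquad
\Big|\frac{\mathbb E\,q_n(S_n)}{p_P}-1\Big|\le4\cdot100^{-n/n_0}\quad\nu\text{-a.e.}
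$$

*Proof.* Fix $K=\lfloor n/n_0\rfloor$ and $k=K+1$, so that $n/n_0<k\le2n/n_0$. By (4) and Lemma 1, $\mathbb EJ_K(S_m)\to p_P$ in $L^1(\nu)$ as $m\to\infty$. Taking expectations in (7) and telescoping gives

$$
p_P-\mathbb EJ_K(S_n)=\sum_{m>n}\frac{k}{m-k}\,\mathbb E\Delta_k(S_m).
$$

Comparison with an integral shows that

$$
\sum_{m>n}\frac{2k}m\Big(\frac{n_0k}{400m}\Big)^k\le2\Big(\frac{n_0k}{400n}\Big)^k\le2\cdot100^{-k}. \tag{8}
$$

The $L^1$ bound in (4) now proves the first claim.

For the second claim, (7) at order zero and (4) give

$$
\mathbb Ep_{S_{m-1}}\le\Big(1+\frac{n_0}{400\,m(m-1)}\Big)\mathbb Ep_{S_m}\qquad(m>n_0).
$$

The product of these factors is at most $e^{1/400}$, and $\mathbb Ep_{S_m}\to p_P$ in $L^1(\nu)$. Hence $\mathbb Ep_{S_m}\le2p_P$ almost everywhere for all $m\ge n_0$. The pointwise bound in (4), together with (8), finishes the proof. ∎

**Theorem 3 (Exact sampling).** *Suppose Assumption 1 holds. Algorithm 2 is well defined, and for every $P$ its output has law exactly $\mu_P$. Its sample size satisfies*

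$$
\mathbb EN\le2n_0=O(\lambda^{-3}),\qquad \Pr(N>m)\le11\cdot100^{-m/n_0}\quad(m\ge n_0).
$$

*Proof.* The numbers $\delta_l$ with $\lceil l/n_0\rceil=k$ sum to $10\cdot100^{-k}$. Hence

$$
1-c_m\le\sum_{l>m}\delta_l\le11\cdot100^{-m/n_0},
$$

which gives both claims about $N$.

Let $S$ have size $m>n_0$, and put $k=\lceil m/n_0\rceil$. Then $q_{m-1}=J_{k-1}$. Also, $q_m=J_k$ if $n_0$ divides $m$, and $q_m=J_{k-1}$ otherwise. By (7),

$$
q_m(S)-\bar q_{m-1}(S)=\Big(\frac k{m-k}+\mathbf 1\{n_0\text{ divides }m\}\Big)\Delta_k(S).
$$

Since $k/(m-k)\le4/n_0$, bounds (4) and (5) give $|q_m-\bar q_{m-1}|\le\delta_mq_m$. The function in step 3 is therefore nonnegative, and it integrates to one.

We have $c_m=(1+\delta_m)c_{m-1}$, so $\Pr(N=m)=\delta_mc_{m-1}$. The event $\{N=m\}$ thus contributes

$$
\delta_mc_{m-1}\,\mathbb E\big[q_m+\delta_m^{-1}(q_m-\bar q_{m-1})\big]
=c_m\,\mathbb Eq_m(S_m)-c_{m-1}\,\mathbb Eq_{m-1}(S_{m-1})
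$$

to the output density. The event $\{N=n_0\}$ contributes $c_{n_0}\mathbb Eq_{n_0}(S_{n_0})$. The sum telescopes to $\lim_mc_m\mathbb Eq_m(S_m)$, which equals $p_P$ by Theorem 2. ∎

**Remark 1 (Networks).** Run Algorithm 2 independently $W$ times on fresh data, and average the neurons into a network $f_W$. This network has the same law as one sampled from the infinite-data optimum, although the runs never communicate. Every guarantee for the latter therefore transfers with no generalization term. For example, let $f_P(x)=\mu_P(h(\cdot,x))$ and $y\in\{\pm1\}$. Hoeffding's inequality gives, for every margin $\kappa>0$,

$$
\Pr\big(yf_W(x)\le0\big)\le P\big(yf_P(x)\le\kappa\big)+e^{-W\kappa^2/2}.
$$

We do not claim that $f_W$ has smaller risk than empirical risk minimization on the pooled data.

## 5 Lower Bounds

The following bounds hold for learners with unlimited computation.

**Theorem 4.** *There are absolute constants $c,C,\lambda_0,\varepsilon_0>0$ with the following property. For each $\lambda\le\lambda_0$ there is a problem with $|\Theta|=|\mathcal Z|=3$, satisfying Assumption 1, on which every learner with $n$ examples and error at most $\varepsilon$ obeys:*

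1. *$n\ge c\,\lambda^{-2}\varepsilon^{-2}/\log^4(1/\varepsilon)$ if $C\sqrt\lambda\le\varepsilon\le\varepsilon_0$;*
2. *$\varepsilon\ge c\,\lambda^C\exp(-C\lambda^3n)$.*

Combining this with Lemma 1 and Theorem 2, and using monotonicity in $\varepsilon$, gives the sample complexity.

**Corollary 1.** *For sufficiently small $\lambda$ and $\varepsilon$, up to factors polylogarithmic in $1/\varepsilon$,*

$$
n_*(\lambda,\varepsilon)\asymp\min\{\lambda^{-2}\varepsilon^{-2},\ \lambda^{-3}\}.
$$

*There is also an absolute constant $C'$ such that $n_*(\lambda,\varepsilon)=\Theta(\lambda^{-3}\log(1/\varepsilon))$ for $\varepsilon\le\lambda^{C'}$.*

Stopping an exact learner after $m$ examples produces error at most $\sup_P\Pr(N>m)$. Hence part 2 also shows that the tail exponent in Theorem 3 is optimal up to a constant, even when $N$ may depend on the data.

### 5.1 The Hard Instance

Set $\gamma=2\sqrt\lambda$. Let $\Theta$ have three points, with $\nu\propto(\frac12,\frac12,\gamma^2)$, and let $\sigma=(1,-1,0)$. The data distribution $P_b$ has an unknown parameter $|b|\le1/(2\lambda)$.

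| example | probability | $h_z$ | $\ell_z(t)$ |
|---|---|---|---|
| $z_\pm$ | $(1\pm2\lambda b)/4$ | $\sigma$ | $\mp t$ |
| $z_0$ | $1/2$ | $(\gamma,-\gamma,1)$ | $t^2/4$ |

The third neuron is rare, but it switches on when $b$ moves by about $\sqrt\lambda$. This corresponds to a change of only $\lambda^{3/2}$ in the data distribution.

Write $x=\mu(h_{z_0})/\gamma^2$, and define $y$ by $b=\gamma(x+y)$. The equation $\mu=\hat\mu$ becomes

$$
\mu=\frac{(\frac12e^{\gamma y},\ \frac12e^{-\gamma y},\ \gamma^2e^{-x})}{Z},\qquad 
Z=\cosh(\gamma y)+\gamma^2e^{-x},\qquad 
xZ=\frac{\sinh(\gamma y)}\gamma+e^{-x}. \tag{9}
$$

Let $\Psi(b)=\mu_{P_b}(\sigma)=\sinh(\gamma y)/Z$. For a given learner, let $A(b)$ be the mean of $\sigma(\theta)$ under $P_b$. This is a polynomial in $b$. For complex $b$, the absolute values of the three probabilities in the table sum to at most $1+\lambda^2|b|^2$. Therefore

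$$
|A(b)|\le e^{n\lambda^2|b|^2}\quad(b\in\mathbb C),\qquad 
|A(b)-\Psi(b)|\le2\varepsilon\quad\big(b\in\mathbb R,\ |b|\le\tfrac1{2\lambda}\big). \tag{10}
$$

**Lemma 3.** *We have $|\Psi(b)|\le|b|+\gamma$. Moreover, there are absolute constants $t_0\ge1$ and $b_0>0$ such that*

$$
|\Psi(b)+\Psi(-b)-2\Psi(0)|\ge b/4\qquad\text{for }t_0\gamma\le b\le b_0 .
$$

*Proof.* Put $t=b/\gamma$, $\psi=\Psi/\gamma$ and $r=e^{-x}/Z$. By (9), $x=\psi+r$ and $t=x+y$. Also $0<r\le e^{-x}$, and $\psi$ has the sign of $y$ with $|\psi|\le|y|$.

- If $y\ge0$, then $x>0$ and $r\le1$. Since $t=y+\psi+r$, we get $y\le t$.
- If $y<0$, then $x<r\le e^{-x}$, so $x<1$ and $t<1$. It follows that $|y|\le|t|+1$ and $r=x-\psi\le|t|+2$.

In both cases $|\psi|\le|t|+1$, which is the first claim.

Now take any sequence with $|t|\to\infty$ and $\gamma|t|\to0$. Then $Z=\cosh(\gamma y)/(1-\gamma^2r)\to1$, so $\psi/y\to1$. If $t\to+\infty$, we are in the first case, and $\psi/t\to1/2$. If $t\to-\infty$, we are in the second case, and eventually $-\log(2|t|+4)\le x<1$. Hence $y/t\to1$ and $\psi/t\to1$.

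Along any such sequence with $b>0$, the second difference is therefore $-(\frac12+o(1))b$. This proves that $t_0$ and $b_0$ exist. ∎

### 5.2 Proof of Theorem 4

*Part 1.* By ignoring extra examples, we may assume $n\ge4$. Put $b_1=1/(\lambda\sqrt n)$ and $b=100\varepsilon$. The constants in the theorem are chosen so that $t_0\gamma\le b\le b_0$. If $b_1\le2b$ the claim holds, so assume $b_1>2b$.

By (10), $|A|\le e^4$ on the disc of radius $2b_1$. Its Taylor polynomial $Q$ of degree $D=\lceil\log_2(1/\varepsilon)\rceil+6$ is therefore within $\varepsilon$ of $A$ on $[-b_1,b_1]$. On this interval, $|Q-\Psi|\le3\varepsilon$ and $|Q|\le3b_1$.

Bernstein's inequality states that a polynomial of degree $D$ bounded by $1$ on $[-1,1]$ has derivative at most $D/\sqrt{1-t^2}$ at $t$. Applying it twice gives $|Q''|\le CD^2/b_1$ on $[-b_1/2,b_1/2]$. By Lemma 3,

$$
25\varepsilon-12\varepsilon\le|Q(b)+Q(-b)-2Q(0)|\le CD^2b^2/b_1 .
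$$

Hence $b_1\le CD^2\varepsilon$, which is the claim.

*Part 2.* We show that $\Psi$ has two nearby complex branches over $b=0$, which the single-valued function $A$ cannot both follow.

The equation $2x=e^{-x}$ has infinitely many complex solutions, given by the branches of the Lambert function at $1/2$. Fix two of them, $x_1\ne x_2$, and fix $R>2\max_j|x_j|$.

As $\gamma\to0$, the last equation in (9) converges locally uniformly to $x=y+e^{-x}$. By Rouché's theorem, for small $\gamma$ and $|x|<R+1$ it has a unique root $y_\gamma(x)$ within distance $1$ of $x-e^{-x}$. This root is holomorphic in $x$, is real for real $x$, and converges uniformly to $x-e^{-x}$. Define

$$
b_\gamma(x)=\gamma\big(x+y_\gamma(x)\big),\qquad 
\Psi_\gamma(x)=\frac{\sinh(\gamma y_\gamma(x))}{\cosh(\gamma y_\gamma(x))+\gamma^2e^{-x}} .
$$

Uniformly on $|x|\le R$, we have $b_\gamma/\gamma\to2x-e^{-x}$ and $\Psi_\gamma/\gamma\to x-e^{-x}$.

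Let $G=A\circ b_\gamma-\Psi_\gamma$. For real $x$, the measure in (9) is self-consistent, so $\Psi_\gamma(x)=\Psi(b_\gamma(x))$. By (10), $|G|\le2\varepsilon$ on $[-R,R]$, and $|G|\le2e^{C\lambda^3n}$ on $|x|\le R$. Apply the two-constants theorem (subharmonicity of $\log|G|$) on each half-disc. It gives an absolute $\alpha>0$ such that

$$
|G(x)|\le2\varepsilon^\alpha e^{C\lambda^3n}\qquad(|x|\le R/2).
$$

By Hurwitz's theorem, $b_\gamma$ has zeros $x_{j,\gamma}\to x_j$ for $j=1,2$. At these points $\Psi_\gamma/\gamma\to x_j-e^{-x_j}=-x_j$, while $A\circ b_\gamma$ equals $A(0)$ at both. Thus

$$
c\gamma\le|G(x_{1,\gamma})-G(x_{2,\gamma})|\le4\varepsilon^\alpha e^{C\lambda^3n},
$$

and the claim follows. ∎

**Remark 2 (A Lipschitz gradient is not enough).** Remove the third neuron, and set $h_{z_0}=\sigma$ and $\ell_{z_0}(t)=\max(t,0)^2/4$. Then $\Psi=\tanh(b-\Psi_+/(4\lambda))$. For $\lambda\le1/4$ and $0<b\le1/2$, we have $0\le\Psi(b)\le b/2$ and $\Psi(-b)=-\tanh b$. So $|\Psi(b)|\le|b|$, and the second difference is at least $b/4$ in modulus at every small scale. The proof of part 1 then gives $n\ge c\lambda^{-2}\varepsilon^{-2}/\log^4(1/\varepsilon)$ for all small $\varepsilon$.

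## Conclusion

The population minimizer of an entropy-regularized mean-field risk can be sampled exactly from finitely many examples, although it cannot be estimated faster than $n^{-1/2}$. The number of examples depends only on the regularization and on the analyticity of the loss. For a fixed sample size, the optimal error changes from polynomial to exponential decay at $n\approx\lambda^{-3}$.

Three questions remain open:

- Theorem 3 bounds only the data. Our computational guarantee is for positive $\varepsilon$, and it counts Gibbs calls rather than their cost.
- The tail exponent of $N$ is optimal, but its mean may not be. Theorem 4 and Markov's inequality give only $\mathbb EN\gtrsim\lambda^{-5/2}$ up to logarithms.
- The hard instance uses linear losses on some examples, so the exponent $3$ may improve for strongly convex losses.

---

## Appendix

### A Basic Properties

**Proof of Proposition 1.** The functional $\mathcal L_P$ is convex and lower semicontinuous on densities in $L^1(\nu)$. Its sublevel sets have bounded entropy, so they are weakly compact, and a minimizer exists.

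Convexity of KL and the bound $\ell_z''\le C$ give

$$
\mathcal L_P((1-t)\mu+t\hat\mu)\le\mathcal L_P(\mu)-t\lambda\,\mathrm{KL}(\mu\|\hat\mu)+Ct^2 .
$$

Hence every minimizer satisfies $\mu=\hat\mu$. Conversely, suppose $\mu_0=\hat\mu_0$, with potential $V$. Convexity of the losses gives

$$
\mathcal L_P(\mu)-\mathcal L_P(\mu_0)\ge\mu(V)-\mu_0(V)+\lambda\,\mathrm{KL}(\mu\|\nu)-\lambda\,\mathrm{KL}(\mu_0\|\nu)=\lambda\,\mathrm{KL}(\mu\|\mu_0).
$$

This proves the stated inequality and uniqueness. ∎

**Proof of Lemma 1.** Let $S$ and $S'$ have size $n$ and differ in one example. Add the inequalities of Proposition 1 for the two samples, and use Pinsker's inequality:

$$
\lambda\|p_S-p_{S'}\|_1^2\le\frac2n\|p_S-p_{S'}\|_1 .
$$

Replacing one example therefore changes every loss by at most $2/(\lambda n)$. Exchanging a training example with a fresh one shows that the expected population objective of $\mu_{S_n}$ exceeds its expected empirical objective by at most $2/(\lambda n)$. The expected empirical objective is at most $\mathcal L_P(\mu_P)$. Proposition 1 now gives $\mathbb E\,\mathrm{KL}(\mu_{S_n}\|\mu_P)\le2/(\lambda^2n)$, and Pinsker's inequality concludes. ∎

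### B Proof of Proposition 2

Write $\mu=\mu_S$, and index the examples by $i$. Put

$$
H_i=\mu(h_i),\qquad \tilde h_i=h_i-H_i,\qquad D_i=\ell_i''(H_i)\in[0,C].
$$

Give $\mathbb C^m$ the norm $|s|=(m^{-1}\sum_i|s_i|^2)^{1/2}$, and write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. We work in the Banach space of bounded measurable complex functions on $\Theta$, with norm

$$
\|u\|_*=\max\big\{\|u\|_\infty,\ \sqrt\beta\,\|u\|_2\big\}.
$$

**Step 1: the equation.** For small $u$, let $w(u)=e^u/\mu(e^u)-1$ and $e_i=\mu(\tilde h_iw(u))$. The measure $(1+w(u))\mu$ has predictions $H_i+e_i$. It is self-consistent for the weights $1/m+\xi_i$ if

$$
u=-\frac\beta m\sum_i\big[\ell_i'(H_i+e_i)-\ell_i'(H_i)\big]\tilde h_i-\beta\sum_i\xi_i\,\ell_i'(H_i+e_i)\,\tilde h_i . \tag{11}
$$

**Step 2: the linear part.** Define

$$
(Bf)_i=\sqrt{D_i}\,\mu(\tilde h_if),\qquad 
B^*s=\frac1m\sum_i\sqrt{D_i}\,s_i\tilde h_i,\qquad 
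\mathcal R=(I+\beta BB^*)^{-1}.
$$

The operator $B^*$ is the $L^2(\mu)$ adjoint of $B$, and $\|B^*s\|_\infty\le C|s|$. On bounded functions, $I+\beta B^*B$ has inverse $\mathcal G=I-\beta B^*\mathcal RB$.

The singular value decomposition gives the Hilbert-space bounds

$$
\|\mathcal R\|\le1,\qquad \|\mathcal RB\|=\|B^*\mathcal R\|\le\tfrac12\sqrt\lambda,\qquad \|\beta B^*\mathcal RB\|\le1 .
$$

Consequently,

$$
\|\beta B^*\mathcal RBf\|_*\le C\sqrt\beta\,\|f\|_2,\qquad 
\|B^*\mathcal Rs\|_*\le C|s|,\qquad 
\|\mathcal Gf\|_*\le C\sqrt\beta\,\|f\|_\infty . \tag{12}
$$

**Step 3: the remainders.** Let $\|u\|_*<r$, where $r$ is a small constant. Write $w(u)=u-\mu(u)+\zeta(u)$. Expanding the exponential gives

$$
\|\zeta(u)\|_2\le Cr^2\sqrt\lambda,\qquad \|w(u)\|_*\le Cr,\qquad |e_i|\le Cr\sqrt\lambda .
$$

We next use convexity, in the form of Glaeser's inequality:

$$
|\ell_i'''(H_i)|\le C\sqrt{D_i}.
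$$

To verify it, note that $0\le\ell_i''(H_i+\tau)\le D_i+\ell_i'''(H_i)\tau+C\tau^2$ for real $|\tau|\le a/2$. Take $|\tau|=\min\{\sqrt{D_i},a/2\}$ with the appropriate sign, or let $\tau\to0$ if $D_i=0$.

We may therefore write

$$
\ell_i'(H_i+e_i)-\ell_i'(H_i)=D_ie_i+\sqrt{D_i}\,s_i+t_i .
$$

Here $s_i=\ell_i'''(H_i)e_i^2/(2\sqrt{D_i})$, read as zero when $D_i=0$, and $t_i$ is the cubic remainder. They satisfy $|s_i|\le Cr^2\lambda$ and $|t_i|\le Cr^3\lambda^{3/2}$.

**Step 4: the fixed point.** Move the term $\beta B^*Bu$ to the left side of (11) and apply $\mathcal G$. The equation becomes $u=T(u,\xi)$, where

$$
T(u,\xi)=-\beta B^*\mathcal RB\,\zeta(u)-\beta B^*\mathcal Rs-\beta\,\mathcal G\sum_i\Big(\frac{t_i}m+\xi_i\ell_i'(H_i+e_i)\Big)\tilde h_i .
$$

The map $T$ is holomorphic. By (12) and Step 3,

$$
\|T(u,\xi)\|_*\le C\big(r^2+\beta^{3/2}\|\xi\|_1\big).
$$

Choose first $r$ and then $c_0$ so small that this is at most $r/4$ for $\|\xi\|_1<c_0\lambda^{3/2}$, and so that $\|w(u)\|_*\le1$.

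On the ball $\|u\|_*\le r/4$, Cauchy's estimate bounds the derivative of $T(\cdot,\xi)$ by $1/3$. Its iterates from $0$ therefore converge, uniformly in $\xi$, to a fixed point $u_\xi$ that is holomorphic in $\xi$. Since $T(0,0)=0$, we have $u_0=0$.

Set $w_\xi=w(u_\xi)$. The bound $\|w_\xi\|_*\le1$ gives both norm estimates. If the weights $1/m+\xi_i$ form a probability vector, then all iterates are real. In that case $(1+w_\xi)\mu$ is a self-consistent probability measure, and Proposition 1 identifies it as the minimizer. ∎

### C Proof of Theorem 1

We may assume that $\varepsilon$ is smaller than an absolute constant. By Theorem 2, it suffices to sample from $J_K(S)$ with error $O(\varepsilon)$, for each fixed $S$ of size $n=Kn_0$.

**Step 1: changing the nodes.** Identity (6) holds for the interpolants $\Pi^{(m)}$ of $F_S$ at every $m\in(n/2,n]$. For $0\le s\le2/n$ we have $|s-s_{m-i}|\le s_{m-i}$, so the modulus of (6) is at most its value at $s=0$. That value is the average of the right side of (7) over subsamples of size $m$.

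Since $\Pi^{(l)}(1/l)=F_S(l)$, we may telescope as in (8) to get

$$
\|F_S(l)-\Pi^{(n)}(1/l)\|_1\le100^{-K}\qquad(n/2\le l\le n).
$$

The numbers $\omega_j$ are the Lagrange weights at $0$ for the nodes $1/l_j$, and $\sum_j|\omega_j|\le(4K)^K/K!\le11^K$. As $\Pi^{(n)}(0)=J_K(S)$, it follows that

$$
\Big\|\sum_j\omega_jF_S(l_j)-J_K(S)\Big\|_1\le9^{-K}\le\varepsilon .
$$

**Step 2: sampling the subsamples.** Apply Lemma 2 at order one to $f(S')=p_{S'}(\theta)^2$. At a sample $S''$ of size $m\ge n_0/2$, Proposition 2 allows $M=3p_{S''}(\theta)^2$. By (7), deleting a random example increases the mean of $f$ by a factor of at most $1+3n_0/(400m(m-1))$.

Multiplying these factors shows that a random subsample $S'$ of size $l_j$ satisfies $\mathbb Ep_{S'}^2\le2p_S^2$ pointwise. An average over $R$ independent subsamples therefore approximates $F_S(l_j)$ with expected $L^1$ error at most $\sqrt{2/R}$. Take $R=\lceil2\cdot11^{2K}\varepsilon^{-4}\rceil$. By Markov's inequality, the total weighted error is at most $\varepsilon$ with probability at least $1-\varepsilon$.

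**Step 3: solving each finite-sum problem.** On a subsample of size $l$, run the EFP of Nitanda et al. (2023) with one particle per iteration. Starting from $H^0=0$, set

$$
g_i^t=\ell_i'(H_i^t),\qquad 
H_i^{t+1}=(1-\eta_t)H_i^t+\eta_th_i(\theta_t),\qquad 
\eta_t=\frac2{t+2},
$$

where $\theta_t$ is returned by a Gibbs call at $g^t$.

Let $H^*$ and $g^*$ be the optimal values. Use the averaged inner product on $\mathbb R^l$, with norm $|\cdot|$, and let $L$ bound $\ell_i''$ on $[-1,1]$. Define

$$
\mathcal D_t=\frac1l\sum_i\big[\ell_i(H_i^t)-\ell_i(H_i^*)-g_i^*(H_i^t-H_i^*)\big].
$$

Smoothness gives

$$
\mathcal D_{t+1}\le\mathcal D_t+\eta_t\langle g^t-g^*,\,h(\theta_t)-H^t\rangle+2L\eta_t^2 .
$$

The conditional mean of $\langle g^t-g^*,h(\theta_t)-H^*\rangle$ is $-\lambda$ times the symmetrized KL divergence between the Gibbs distributions at $g^t$ and $g^*$, so it is nonpositive. Convexity gives $\langle g^t-g^*,H^*-H^t\rangle\le-\mathcal D_t$. Hence

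$$
\mathbb E\mathcal D_{t+1}\le(1-\eta_t)\,\mathbb E\mathcal D_t+2L\eta_t^2,
$$

and induction yields $\mathbb E\mathcal D_T\le8L/(T+2)$ for $T\ge1$.

Let $V^T$ and $V^*$ be the potentials with coefficients $g^T$ and $g^*$. Then

$$
\|V^T-V^*\|_\infty^2\le|g^T-g^*|^2\le2L\mathcal D_T .
$$

To normalize, we use the identity

$$
\log\nu(e^{-\beta V^T})=-\beta\,\mathbb E\,V^T(\theta),
$$

where $\tau$ is uniform on $[0,1]$ and $\theta$ is returned by a Gibbs call at $\tau g^T$. By Markov's and Chebyshev's inequalities, $O(\beta^2\delta^{-2}/\delta')$ Gibbs calls suffice to compute the optimal density with uniform relative error $\delta$, except with probability $\delta'$.

Choose $\delta=\varepsilon11^{-K}$ and $\delta'=\varepsilon/((K+1)R+1)$. With probability at least $1-2\varepsilon$, we then have

$$
\|\tilde q-J_K(S)\|_1\le3\varepsilon,\qquad |\tilde p/p_S-1|\le\varepsilon .
$$

**Step 4: rejection.** On this event, (5) gives $0\le J_K(S)\le2\tilde p$. Clipping $\tilde q$ to $[0,2\tilde p]$ therefore cannot increase its $L^1$ error. An accepted proposal has density proportional to the clipped function, which is within $O(\varepsilon)$ of $J_K(S)$.

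Each proposal is accepted with probability at least $1/3$. Stopping after $O(\log(1/\varepsilon))$ proposals adds error at most $\varepsilon$. Finally, $11^K$ is polynomial in $1/\varepsilon$, so all the counts above are polynomial in $1/(\lambda\varepsilon)$. ∎
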